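# Minimax Tracking of Drifting Strategies through an Arbitrary Channel: The Condition Number and a Computational Threshold at Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy with $k$ coordinates drifts over $T$ rounds and is seen, on adaptively chosen rounds, only through a known noisy channel. We determine how the minimax Euclidean tracking error depends on the channel. For every channel, every drift norm $\|\cdot\|$ and every Hölder exponent $\alpha\in[1/2,1]$, once the horizon exceeds a polynomial threshold, the error is $(KL/(\delta T)^\alpha)^{1/(2\alpha+1)}$, where

$$K=\max_{\Gamma}\ \frac{(\operatorname{tr}\Gamma)^{\alpha+1/2}}{(\mathbb E\|\mathcal N(0,\Gamma)\|^2)^{1/2}}.$$

Here $L$ is the drift constant, $\delta$ is the visitation rate, and $\Gamma$ ranges over covariances dominated by the inverse Fisher information. The upper and lower bounds differ by a factor polylogarithmic in the distortion of the norm. A polynomial-time tracker attains the rate, whereas all linear filters can lose a factor $k^{1/6}$. This answers Mannen's question about general channels.

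The exponent $1/2$ is sharp. For each $\alpha<1/2$ there are norms for which the formula is wrong by a power of $k$. There are also norms for which coming within a power of $k$ of the minimax error takes $\exp(\Omega(k^{1-2\alpha}))$ evaluations of the norm.

## 1 The Classical Rate and the Missing Constant

Suppose a scalar moves by at most $L(w/T)^\alpha$ in $w$ rounds and is observed with unit noise in a fraction $\delta$ of them. Averaging over $w$ rounds incurs bias $L(w/T)^\alpha$ and noise $(\delta w)^{-1/2}$. The best window gives the classical minimax rate [16]

$$\gamma^{1/(2\alpha+1)},\qquad \gamma:=\frac{L}{(\delta T)^\alpha}.$$

Mannen [11] carried this calculation over to a behavioural strategy observed through a full-rank channel with $m$ signals and condition number $\kappa^\circ$. For Lipschitz drift in $\ell_1$, a projected window estimator has $\ell_2$ error of order $((\kappa^\circ)^2m\,\gamma\log(mT/\eta))^{1/3}$ with probability $1-\eta$. The lower bounds in [11] cover binary channels. That work leaves open what replaces $(\kappa^\circ)^2m$ in general, and proposes the variance in the least informative direction as a candidate.

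The question matters when $k$ is large, as it is in games, because the candidates then differ by powers of $k$. We show that the answer is neither the largest variance nor the total variance.

We also find that tracking is computationally better behaved than static estimation. Near-minimax estimation over a general norm ball is believed to be intractable [13]. Near-minimax tracking is tractable for every norm, provided the drift has Hölder exponent at least $1/2$.

Throughout, $c,C$ and their subscripted variants are positive absolute constants.

## 2 An Observation Model for General Channels

Strategies lie in a bounded polytope $\Theta=\{p\in\mathbb R^k:p\ge0,\ Fp=f\}$, which contains a known point $\bar p$ with all coordinates at least $1/k$. The channel is a known nonnegative $m\times k$ matrix $B$ without zero rows, such that $Bp$ is a probability vector for all $p\in\Theta$. There are two principal cases.

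**One information set.** Here $\Theta$ is the simplex, $\bar p$ is uniform and $B$ is column-stochastic, as in [11].

**A whole game.** Here $\Theta$ is the opponent's sequence-form polytope [18]. If the modeler's strategy is fixed, each leaf probability is a nonnegative multiple of one coordinate of $p$. Whatever the modeler sees of a play therefore has law $Bp$, even if the opponent's information sets are never recognized. For $\bar p$, average $k$ pure plans, one playing each sequence.

We impose no rank condition. Let $H_0=\ker F$, and let $H\ne\{0\}$ be the orthogonal complement of $H_0\cap\ker B$ in $H_0$. Let $\Pi$ be the orthogonal projection onto $H$. For $x\in H_0$ we have $Bx=B\Pi x$ and $\mathbf 1^\top Bx=0$.

The target is the identifiable component $\Pi p$. When $B$ is injective on $H_0$, estimating $\Pi p$ is the same as estimating $p$. Write $B_H^+:\mathbb R^m\to H$ for the pseudoinverse of $B|_H$, and $\kappa$ for its operator norm. In the setting of [11], $\kappa\le\kappa^\circ$.

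For $p\in\Theta$, put $p^\circ=(p+\bar p)/2$, $q=Bp^\circ$ and $b_o=\Pi B^\top e_o$. The Fisher information at $p^\circ$ and its inverse are the operators on $H$ given by

$$J_p=\sum_o\frac{b_ob_o^\top}{q_o},\qquad \Sigma_p=J_p^{-1}.$$

We will use the bounds

$$\|b_o\|_2/q_o\le2k,\qquad \Sigma_p\succeq(4k^2)^{-1}I,\qquad \operatorname{tr}\Sigma_p\le\kappa^2. \tag{1}$$

The first holds because $p^\circ\ge1/(2k)$, and it implies the second. For the third, let $O\sim q$. The score $b_O/q_O$ has mean zero and covariance $J_p$, and its cross-covariance with $B_H^+(e_O-q)$ is $I$. The covariance of the latter vector therefore dominates $\Sigma_p$, and its trace is at most $\kappa^2$.

## 3 Assumptions

In round $s$ the strategy is $p_s\in\Theta$. A visit indicator $V_s$ is observed, together with a signal $O_s$ if $V_s=1$. These observations are adapted to a filtration $(\mathcal F_s)$. The strategy $p_s$ is $\mathcal F_{s-1}$-measurable, so the opponent may react to the past.

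**Assumption 1 (Visits).** $\Pr(V_s=1\mid\mathcal F_{s-1})\ge\delta>0$.

**Assumption 2 (Signals).** Given $\mathcal F_{s-1}$ and $V_s=1$, the signal $O_s$ has law $Bp_s$.

**Assumption 3 (Drift).** $\|p_s-p_t\|_X\le L(|s-t|/T)^\alpha$ for all $s,t$. Here $L>0$, $\alpha\in(0,1]$, and $\|\cdot\|_X$ is a norm on $\mathbb R^k$ with $\|x\|_2\le\|x\|_X\le D\|x\|_2$.

The drift model of [11] is $X=\ell_1$, $D=\sqrt k$, $\alpha=1$.

On $H$ we use the induced norm $\|x\|=\min\{\|y\|_X:y\in H_0,\ \Pi y=x\}$ and its dual $\|\cdot\|_*$. It again satisfies $\|x\|_2\le\|x\|\le D\|x\|_2$. For an operator $A$ on $H$ and a standard Gaussian vector $g$ in $H$, let

$$\ell(A)=(\mathbb E\|Ag\|^2)^{1/2},\qquad \ell_*(A)=(\mathbb E\|Ag\|_*^2)^{1/2}.$$

By Jensen's inequality, both are monotone in the covariance $AA^\top$.

**Definition (Tracking condition number).** For $S\succ0$ on $H$, let

$$K(S)=\max_{0\preceq\Gamma\preceq S,\ \Gamma\ne0}\frac{(\operatorname{tr}\Gamma)^{\alpha+1/2}}{\ell(\Gamma^{1/2})},\qquad K_p=K(\Sigma_p),\qquad K^\star=\max_{p\in\Theta}K_p .$$

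The function $K$ is monotone and satisfies $K(\lambda S)=\lambda^\alpha K(S)$. Since $\sqrt{\operatorname{tr}\Gamma}\le\ell(\Gamma^{1/2})\le D\sqrt{\operatorname{tr}\Gamma}$, we also have

$$(\operatorname{tr}S)^\alpha/D\le K(S)\le(\operatorname{tr}S)^\alpha. \tag{2}$$

For $\ell_1$ drift and a full-rank channel, $\ell(\Gamma^{1/2})$ lies between $\sqrt{2/\pi}$ and $1$ times $\sum_a\sqrt{\Gamma_{aa}}$. In the model of [11], therefore,

$$K_p\asymp\max_{\Gamma\preceq\Sigma_p}\frac{(\sum_a\Gamma_{aa})^{3/2}}{\sum_a\sqrt{\Gamma_{aa}}}. \tag{3}$$

## 4 Main Theorem

Fix $\eta\in(0,1)$ and a large constant $C_0$. Set

$$u=\log\frac{C_0\log(2D)}{\eta},\qquad \tau=(\gamma u^\alpha)^{\frac1{2\alpha+1}},\qquad Q=kD\max\{\kappa,1\},\qquad W=\Big\lceil\frac{4uQ}{\delta\tau^2}\Big\rceil .$$

The *size* of a window of $w$ rounds is $n=\delta w/u$. The drift across such a window is at most $\tau^{2\alpha+1}n^\alpha$.

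The tracker uses the following convex program, whose variables $M,N$ are operators on $H$:

$$\mathrm{Opt}(S,a)=\inf\Big\{a\,\ell_*(MS^{1/2})+\operatorname{tr}(NS):\ N\succeq0,\ \ \|x\|_2^2\le\langle x,Mx\rangle+\langle x,Nx\rangle\ \ \forall x\in H\Big\}. \tag{4}$$

At round $t\ge2W$ the tracker takes four steps. Its output is arbitrary if a window contains no visit.

1. **Pilot.** Average $B_H^+(e_{O_s}-B\bar p)$ over the visits in $(t-2W,t-W]$. Choose $\hat p\in\Theta$ with $\Pi(\hat p-\bar p)$ nearest to this average. Put $\Sigma=\Sigma_{\hat p}$ and $\hat q=B\hat p^\circ$.

2. **Scores.** For each visit in $(t-W,t]$, put $Z_s=\Pi\hat p^\circ+\Sigma\, b_{O_s}/\hat q_{O_s}$.

3. **Windows.** Let $n_\star=(\operatorname{tr}\Sigma)^{1/(2\alpha+1)}/\tau^2$ and $j_\star=\lceil2\log_2D\rceil$. For $0\le j\le j_\star$, let $\bar Z_j$ be the average of $Z_s$ over the visits in the last $w_j=2^j\lceil un_\star/(\delta D)\rceil$ rounds. Let $n_j$ be the size of this window.

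4. **Denoising.** For $j<j_\star$, put $S_j=\Sigma/n_j$ and $a_j=2\tau^{2\alpha+1}n_j^\alpha$. Take $(M_j,N_j)$ feasible for (4) with cost at most $2\,\mathrm{Opt}(S_j,a_j)$. Let $\hat d_j$ minimize $\Phi_j(\bar Z_j-\bar Z_{j+1}-x)$ over $\|x\|\le a_j$, where
$$\Phi_j(z)=a_j\|M_jz\|_*+\langle z,N_jz\rangle .$$

The output is $\hat\theta_t=\bar Z_{j_\star}+\sum_{j<j_\star}\hat d_j$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha\in[1/2,1]$, and suppose $\tau\le c_0Q^{-2}$. For every $t\in[2W,T]$, with probability at least $1-\eta$,*

$$\|\hat\theta_t-\Pi p_t\|_2\le C\log^2(2D)\left(K_{p_t}\,\frac{L\,u^\alpha}{(\delta T)^\alpha}\right)^{1/(2\alpha+1)}.$$

*Given the signal counts and an oracle evaluating $\|\cdot\|_X$, a randomized implementation achieves this bound with $\mathrm{poly}(k,m,\log T,\log(1/\eta))$ arithmetic operations and oracle calls.*

**Remark 1.** Both $\tau\le c_0Q^{-2}$ and $2W\le T$ hold once $\delta T$ exceeds a fixed polynomial in $Q,u,L,1/L$. Replacing $\eta$ by $\eta/T$ makes the bound simultaneous in $t$. The alphabet size does not appear in the bound, and $K_p\le\kappa^{2\alpha}$ by (1) and (2).

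### 4.1 Proof

We use two published theorems.

*Sub-Gaussian comparison* (Talagrand; see [17, §§8.5–8.6]). Suppose $\Pr(|\langle v,\zeta\rangle|\ge x)\le2e^{-x^2/8}$ for all unit vectors $v$ and all $x>0$. Then, for every seminorm $|\cdot|$ and every $u\ge1$, we have $|\zeta|\le C\sqrt u\,(\mathbb E|g|^2)^{1/2}$ with probability at least $1-2e^{-u}$.

*Pisier's inequality* [15, Theorem 2.5]. Let $E$ be a normed space within Banach–Mazur distance $D$ of a Euclidean space. The map sending $\varphi$ to the linear function $x\mapsto\mathbb E[\varphi(g)g^\top]x$ has norm at most $\Lambda:=C_1\log(2D)$ on the Gaussian space $L_2(E)$. We take $\Lambda\ge1$.

**Lemma 1 (the value of the program).** *Let $\alpha\ge1/2$ and $R=(\Lambda aK(S))^{1/(2\alpha+1)}$. If $\operatorname{tr}S\le D^2R^2$, then $\mathrm{Opt}(S,a)\le(1+2\log D)R^2$.*

*Proof.* The pair $(0,2I)$ is strictly feasible, so strong duality holds. Write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. With multiplier $\Gamma\succeq0$ and the substitution $A=MS^{1/2}$, the Lagrangian is

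$$\operatorname{tr}\Gamma+\big[a\,\ell_*(A)-\langle\Gamma S^{-1/2},A\rangle\big]+\langle S-\Gamma,N\rangle .$$

Hence $\mathrm{Opt}(S,a)=\operatorname{tr}\Gamma$ for some $\Gamma$ satisfying

$$0\preceq\Gamma\preceq S,\qquad \langle\Gamma S^{-1/2},A\rangle\le a\,\ell_*(A)\quad\text{for all }A .$$

Choose $\varphi$ with $\mathbb E\|\varphi(g)\|_*^2\le1$ and $\mathbb E\langle\varphi(g),\Gamma S^{-1/2}g\rangle=\ell(\Gamma S^{-1/2})$. For $A=\mathbb E[\varphi(g)g^\top]$, Pisier's inequality gives $\ell_*(A)\le\Lambda$. Thus

$$\ell(\Gamma S^{-1/2})=\langle\Gamma S^{-1/2},A\rangle\le\Lambda a .$$

Write $\Gamma=S^{1/2}US^{1/2}$ with $0\preceq U\preceq I$, so that $\Gamma S^{-1/2}=S^{1/2}U$. For $\lambda\in(0,1]$, let $P_\lambda$ be the spectral projection of $U$ onto $[\lambda,1]$, and let $\Gamma_\lambda=S^{1/2}P_\lambda S^{1/2}$. Then $\Gamma_\lambda\preceq S$ and $\Gamma=\int_0^1\Gamma_\lambda\,d\lambda$.

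Since $\lambda^2P_\lambda\preceq U^2$, monotonicity gives $\ell(\Gamma_\lambda^{1/2})\le\Lambda a/\lambda$. The definition of $K(S)$ then yields $\operatorname{tr}\Gamma_\lambda\le R^2\lambda^{-2/(2\alpha+1)}$. Because $2/(2\alpha+1)\le1$,

$$\operatorname{tr}\Gamma\le R^2\int_0^1\min\{D^2,\lambda^{-2/(2\alpha+1)}\}\,d\lambda\le(1+2\log D)R^2.\qquad\square$$

This is where the threshold arises. The dual solution $\Gamma$ need not describe a hard instance at drift budget $a$. Each slice $\Gamma_\lambda$ does describe one at the larger budget $\Lambda a/\lambda$, which a drifting opponent obtains by moving for longer. The integral over slices costs at most a logarithm exactly when $\alpha\ge1/2$.

**Lemma 2 (window noise in any seminorm).** *Fix a window of size $n$. On visits, let $Y_s\in H$ be adapted, with conditional mean zero and conditional covariance at most $I$. Suppose $\|Y_s\|_2\le\beta$, where $\beta\ge1$, and $n\ge C\beta^2k$. For any fixed seminorm $|\cdot|$, with probability at least $1-4e^{-u}$, the window contains a visit and the average $\bar Y$ over its visits satisfies*

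$$|\bar Y|\le Cn^{-1/2}(\mathbb E|g|^2)^{1/2}.$$

*Proof.* Let $\nu$ be the number of visits. The conditional Chernoff bound [11, Lemma 1] gives $\Pr(\nu<nu/2)\le e^{-nu/8}\le e^{-u}$.

Fix a unit vector $v$ and $0\le\lambda\le1/\beta$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_sV_s(\lambda\langle v,Y_s\rangle-\lambda^2)$ is a supermartingale. Taking $\lambda=x/2$ gives

$$\Pr\big(\nu\ge nu/2,\ \langle v,\bar Y\rangle\ge x\big)\le e^{-nux^2/8},\qquad 0<x\le2/\beta. \tag{5}$$

Apply (5) with $x=1/\beta$ to a $1/2$-net of the unit sphere, of cardinality at most $5^k$. It follows that the event $\mathcal E=\{\nu\ge nu/2,\ \|\bar Y\|_2\le2/\beta\}$ has probability at least $1-2e^{-u}$.

The vector $\zeta=\sqrt{nu}\,\bar Y\mathbf 1_{\mathcal E}$ meets the hypothesis of sub-Gaussian comparison, because (5) covers every deviation that is possible on $\mathcal E$. The comparison theorem gives the claim. $\square$

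**The pilot.** The pilot window has size between $4Q/\tau^2$ and $5Q/\tau^2$. Apply Lemma 2 to $Y_s=B_H^+(e_{O_s}-Bp_s)/\kappa$, with $\beta=\sqrt2$ and the Euclidean norm. The noise in the pilot average is then at most $C\kappa\tau\sqrt{k/Q}\le CQ\tau$. The drift over $2W$ rounds is at most $10Q\tau$. Projection onto the convex set $\Pi(\Theta-\bar p)$ is nonexpansive, so for small $c_0$,

$$\|\Pi(\hat p-p_s)\|_2\le CQ\tau\le1/(2k)\qquad\text{for all }s\in(t-W,t].$$

Consequently $|B(\hat p-p_s)|\le B\bar p/2$ coordinatewise. This gives

$$Bp_s\le2\hat q,\qquad \hat q\le\tfrac32Bp_t^\circ,\qquad\text{and hence}\qquad K(\Sigma)\le\tfrac32K_{p_t}. \tag{6}$$

The event that the pilot noise is small belongs to $\mathcal F_{t-W}$. From now on we condition on $\mathcal F_{t-W}$ and assume this event. The operator $\Sigma$, the windows and the pairs $(M_j,N_j)$ are then fixed.

**The scores.** Since $\sum_ob_o=\Pi B^\top\mathbf 1=0$, the conditional mean of $b_{O_s}/\hat q_{O_s}$ is $J_{\hat p}\Pi(p_s-\hat p^\circ)$. So $Z_s$ has conditional mean $\Pi p_s$. By (6), its conditional covariance is at most $2\Sigma$. By (1), the vectors $Y_s=(2\Sigma)^{-1/2}(Z_s-\Pi p_s)$ satisfy the hypotheses of Lemma 2 with $\beta=3k\kappa\ge1$.

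Again by (1), $1/(2k\tau^2)\le n_\star\le\max\{\kappa,1\}/\tau^2$. The window sizes obey

$$n_\star/D\le n_0\le2n_\star/D,\qquad Dn_\star\le n_{j_\star}\le4Dn_\star .$$

Thus $w_{j_\star}\le W$. Also $n_0\ge C\beta^2k$ when $c_0$ is small, so Lemma 2 applies to every window.

**Decomposition.** Let $\mu_j$ be the average of $\Pi p_s$ over the visits in window $j$. Put $\xi_j=\bar Z_j-\mu_j$ and $d_j=\mu_j-\mu_{j+1}$. Both $\mu_j$ and $\mu_{j+1}$ are averages over rounds of window $j+1$, so $\|d_j\|\le a_j$. Telescoping gives

$$\hat\theta_t-\Pi p_t=(\mu_0-\Pi p_t)+\xi_{j_\star}+\sum_{j<j_\star}(\hat d_j-d_j). \tag{7}$$

Define

$$r=\tau K(\Sigma)^{1/(2\alpha+1)},\qquad r_1=\sqrt{\operatorname{tr}\Sigma/n_\star}=\tau^{2\alpha+1}n_\star^\alpha .$$

By (2), $r_1\le\sqrt D\,r$. The first term of (7) has Euclidean norm at most $\tau^{2\alpha+1}n_0^\alpha\le2r_1/\sqrt D\le2r$. By Lemma 2, the second has Euclidean norm at most $Cr_1/\sqrt D\le Cr$.

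**The denoised increments.** Let $y=\bar Z_j-\bar Z_{j+1}$ and $v=\hat d_j-d_j$, so that $\|v\|\le2a_j$. Feasibility in (4) and the choice of $\hat d_j$ give

$$\|v\|_2^2\le2a_j\|M_jv\|_*+\langle v,N_jv\rangle\le2\Phi_j(y-d_j)+2\Phi_j(y-\hat d_j)\le4\Phi_j(\xi_j-\xi_{j+1}).$$

Apply Lemma 2 to windows $j$ and $j+1$, with the seminorms $z\mapsto\|M_j\Sigma^{1/2}z\|_*$ and $z\mapsto\|N_j^{1/2}\Sigma^{1/2}z\|_2$. This bounds the right side by $C\,\mathrm{Opt}(S_j,a_j)$.

By homogeneity, $a_jK(S_j)=2r^{2\alpha+1}$ for every $j$. The quantity $R$ in Lemma 1 therefore lies in $[r,\sqrt{2\Lambda}\,r]$. Moreover $\operatorname{tr}S_j\le Dr_1^2\le D^2r^2$. Lemma 1 now gives

$$\|\hat d_j-d_j\|_2\le C\log(2D)\,r .$$

**Combining.** We have used Lemma 2 at most $4j_\star+2$ times. For large $C_0$, the total failure probability is at most $\eta/2$. Summing (7) gives error at most $C\log^2(2D)\,r$, and (6) converts this into the stated bound.

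**Running time.** The argument is unchanged if (4) is solved within a constant factor, and if both optimizations in Step 4 have additive error $r_1^2/D\le r^2$.

We replace $\ell_*(A)$ by the average of $\|Ag_i\|_*$ over $n'=C(k^2+\log(1/\eta))$ independent Gaussian vectors. To justify this, note that $\psi(A)=\mathbb E\|Ag\|_*$ is a norm equivalent to $\ell_*$ up to an absolute constant. When $\psi(A)=1$, the average is a $\sqrt{\pi/(2n')}$-Lipschitz function of the $g_i$. Apply Gaussian concentration on a $1/4$-net of the $\psi$-sphere, of cardinality at most $9^{k^2}$. With probability at least $1-\eta/2$, the average then lies in $[\psi(A)/3,\,5\psi(A)/3]$ for all $A$.

What remains are convex programs in $O(k^2)$ variables, including those that evaluate $\|\cdot\|$ and $\|\cdot\|_*$. Comparison with the feasible pair $(0,I)$ bounds the search region in (4). All radii and inverse accuracies are polynomial in $Q/\tau$, hence in $T$. The ellipsoid method [7] gives the stated cost. $\blacksquare$

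## 5 Minimax Lower Bound

One ramp, in a random direction with a suitable covariance, is nearly least favourable.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $p\in\Theta$. Suppose that $r:=(\gamma K_p)^{1/(2\alpha+1)}\le1/(2kD)$, and let the visits be independent Bernoulli$(\delta)$ variables. For every $t$ and every estimator $\hat\theta_t$ based on rounds $1,\dots,t$, there is a deterministic path satisfying Assumption 3 under which*

$$\Pr\big(\|\hat\theta_t-\Pi p_t\|_2\ge r/100\big)>1/4 .$$

*Proof.* Let $\Gamma=\sum_i\lambda_iv_iv_i^\top$ attain $K_p$, with the $v_i$ orthonormal. A maximizer cannot be scaled up, so $\Sigma_p-\Gamma$ is singular. Hence $\operatorname{tr}\Gamma\ge1/(4k^2)$ by (1). Put

$$n=\operatorname{tr}\Gamma/r^2\ge1,\qquad w=n/\delta,\qquad \phi(s)=\min\{1,(1-(t-s)/w)_+\}.$$

Then $|\phi(s)-\phi(s')|\le(|s-s'|/w)^\alpha$ and $\sum_{s\le t}\phi(s)^2\le2w$.

For independent uniform signs $\omega_i$, define

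$$x_\omega=\frac1{30\sqrt n}\sum_i\omega_i\sqrt{\lambda_i}\,v_i,\qquad p_s^\omega=p^\circ+\phi(s)y_\omega ,$$

where $y_\omega\in H_0$ satisfies $\Pi y_\omega=x_\omega$ and $\|y_\omega\|_X=\|x_\omega\|$. We have $\|x_\omega\|_2=r/30$ and $\|y_\omega\|_2\le Dr/30\le1/(4k)$. Thus $p_s^\omega\in\Theta$ and $p_s^\omega\ge p^\circ/2$.

Since $\lambda_iv_iv_i^\top\preceq\Sigma_p$, we have $\lambda_i\langle v_i,J_pv_i\rangle\le1$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, two data laws that differ in one sign have divergence at most

$$\delta\cdot2w\cdot2\cdot\frac4{900\,n}=\frac{16}{900}.$$

By Pinsker's inequality, their total variation distance is below $0.1$.

As in Assouad's lemma [16], let $\hat\omega_i$ be the sign of $\langle\hat\theta_t-\Pi p^\circ,v_i\rangle$. Let $\Delta=\sum_i\lambda_i\mathbf 1\{\hat\omega_i\ne\omega_i\}/\operatorname{tr}\Gamma\in[0,1]$. Then

$$\mathbb E\Delta\ge0.45,\qquad \|\hat\theta_t-\Pi p_t^\omega\|_2^2\ge r^2\Delta/900. \tag{8}$$

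It follows that $\Delta\ge0.1$ with probability at least $0.38$, and in that case the error exceeds $r/100$.

It remains to enforce the drift constraint. The definitions of $r$ and $n$ give

$$L(w/T)^\alpha=\gamma n^\alpha=\ell(\Gamma^{1/2})/\sqrt n .$$

The path $p^\omega$ is admissible whenever $\|x_\omega\|$ is at most this number. Comparing signs with Gaussians gives $\mathbb E\|x_\omega\|^2\le(\pi/2)\,\ell(\Gamma^{1/2})^2/(900n)$. By Markov's inequality, the path is inadmissible with probability below $0.01$. Some admissible $\omega$ therefore has failure probability above $1/4$. $\square$

The hypotheses of Theorem 1 imply that of Theorem 2, because $K_p\le\kappa^{2\alpha}$. Let $\mathcal R_t$ be the infimum of the errors that can be guaranteed at round $t$ with probability $3/4$. Under the hypotheses of Theorem 1 with $\eta=1/4$, we obtain

$$\frac1{100}\Big(\frac{K^\star L}{(\delta T)^\alpha}\Big)^{\frac1{2\alpha+1}}\le\mathcal R_t\le C\log^2(2D)\,(\log\log(16D))^{1/3}\Big(\frac{K^\star L}{(\delta T)^\alpha}\Big)^{\frac1{2\alpha+1}}. \tag{9}$$

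## 6 Sharpness of the Exponent 1/2

Below the threshold, both the formula and efficient attainability fail. Let $\Theta$ be the simplex and consider the *guessing channel*

$$B_\rho=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/k,\qquad 0<\rho\le1 .$$

It reports the true action with probability $\rho$ and a uniformly random action otherwise.

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and let $k$ be sufficiently large. Take the channel $B_{1/k}$, with $L=\delta=1$ and $T\ge k^{4+1/\alpha}$. Consider estimation at round $T$, and put $r_0=(k/T)^{\alpha/(2\alpha+1)}$ and $\sigma=\alpha(1-2\alpha)/(2\alpha+1)$.*

*(a) There is a norm with $D\le\sqrt k$ for which $(\gamma K^\star)^{1/(2\alpha+1)}\le Cr_0\sqrt{\log k}$, yet every estimator has error at least $ck^{\sigma/4}r_0$ with probability at least $3/4$ on some admissible path.*

*(b) There is a family of norms with $D\le\sqrt k$, each admitting root mean squared error at most $Cr_0$, with the following property. Every randomized algorithm that accesses the norm through at most $\exp(k^{1-2\alpha}/10)$ evaluations has error at least $ck^\sigma r_0$ with probability at least $3/4$, for some norm in the family and some admissible path.*

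*Proof.* All signal probabilities lie in $[1/(2k),2/k]$, and $Bx=x/k$ on $H=\mathbf 1^\perp$. Hence $\Sigma_p\preceq2kI$ for every $p$.

For $1\le h\le k$, set

$$r=\Big(\frac{kh}{200T}\Big)^{\alpha/(2\alpha+1)}\ge c\,h^{\alpha/(2\alpha+1)}r_0,\qquad w=Tr^{1/\alpha}.$$

Then $r\le1/k$ and $w=kh/(200r^2)\ge1$. For a unit vector $v\in H$, let $P_v$ be the data law under $p_s=\bar p+r(1-(T-s)/w)_+v$. This path is admissible if $\|v\|_X\le1$, and its target is $\Pi p_T=rv$. Let $P_0$ be the data law under the constant path $\bar p$. The $\chi^2$ bound gives

$$\mathrm{KL}(P_v\|P_0)\le2wr^2/k=h/100. \tag{10}$$

We also use the spherical cap bound [1]. For $v$ uniform on the unit sphere of $H$ and $z\ne0$,

$$\Pr(|\langle v,z\rangle|\ge\varepsilon\|z\|_2)\le2e^{-k\varepsilon^2/4}. \tag{11}$$

**Part (a).** Let $\epsilon=1/2-\alpha$ and $h=k^{\epsilon/2}$. By (11) and a union bound, there are $\lceil e^h\rceil$ unit vectors $v_i\in H$ whose pairwise inner products have absolute value at most $\mu=C\sqrt{h/k}\le1/2$. Let the unit ball of $X$ be the convex hull of the $\pm v_i$ and the Euclidean ball of radius $k^{-1/2}$.

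The targets $rv_i$ are $r$-separated. By (10) and Fano's inequality, every estimator has error at least $r/2$ with probability at least $3/4$ under some $P_{v_i}$.

To bound $K^\star$, take $\Gamma\preceq I$ with trace $\vartheta$, and let $G\sim\mathcal N(0,\Gamma)$. If $\vartheta\le1$, the ratio defining $K(I)$ is at most $1$. Suppose $\vartheta>1$.

Any $\lceil1/\mu\rceil$ of the $v_i$ have a Gram matrix of norm at most $2$, so their variances $\langle v_i,\Gamma v_i\rangle$ sum to at most $2\vartheta$. Hence fewer than $\lceil1/\mu\rceil\le k$ of these variances exceed $2\vartheta\mu$, and none exceeds $1$. The dual norm is $\|z\|_{X^*}=\max\{k^{-1/2}\|z\|_2,\ \max_i|\langle v_i,z\rangle|\}$. The Gaussian maximal inequality therefore gives

$$\mathbb E\|G\|_{X^*}^2\le C\big(\log k+h\min\{1,\vartheta\mu\}\big)\le C\big(\log k+h(\vartheta\mu)^{2\epsilon}\big).$$

By Cauchy–Schwarz, $\vartheta\le\ell(\Gamma^{1/2})(\mathbb E\|G\|_{X^*}^2)^{1/2}$. Since $h\mu^{2\epsilon}\le C$,

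$$\frac{\vartheta^{\alpha+1/2}}{\ell(\Gamma^{1/2})}\le\vartheta^{-\epsilon}\big(\mathbb E\|G\|_{X^*}^2\big)^{1/2}\le C\sqrt{\log k}.$$

Thus $K^\star\le K(2kI)\le Ck^\alpha\sqrt{\log k}$, which proves (a).

**Part (b).** Let $\varepsilon=k^{-\alpha}$ and $h=k^{1-2\alpha}$. For a unit vector $v\in H$, let the unit ball of $X_v$ be the convex hull of $\pm v$ and the Euclidean ball of radius $\varepsilon$.

Suppose first that $v$ is known. The statistic $k(e_{O_s}-\bar p)$ has conditional mean $\Pi p_s$ and conditional covariance at most $2kI$. Average its component along $v$ over the last $\lceil k/r_0^2\rceil$ rounds. Average its orthogonal component, whose drift bound is smaller by the factor $\varepsilon$, over the last $\lceil k^2/r_0^2\rceil\le T$ rounds. Both biases and both root mean squared noises are $O(r_0)$.

For the lower bound, observe that if $|\langle v,z\rangle|<\varepsilon\|z\|_2$, then $\|z\|_{X_v^*}=\varepsilon\|z\|_2$ and hence $\|z\|_{X_v}=\|z\|_2/\varepsilon$. Draw $v$ uniformly, and run the algorithm with the substitute oracle $\|\cdot\|_2/\varepsilon$. Let $\mathcal E$ be the event that some nonzero query or output $z$ has $|\langle v,z\rangle|\ge\varepsilon\|z\|_2$.

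With data from $P_0$, this run is independent of $v$. By (11),

$$\Pr(\mathcal E)\le2(e^{h/10}+1)e^{-h/4}\le e^{-h/10}.$$

With data from $P_v$, inequality (10) and data processing then give

$$\Pr(\mathcal E)\le\frac{h/100+\log2}{h/10}\le\frac14 .$$

Outside $\mathcal E$, the run coincides with the run using the true oracle. Its output is then at distance at least $r\sqrt{1-\varepsilon^2}\ge r/2$ from $rv$. Averaging shows that some $v$ has the required failure probability. $\square$

## 7 Extensions and Remarks

**Computing the condition number.** For $\alpha\ge1/2$, the number $K(S)$ can be approximated in polynomial time within a factor $C\log^{5/2}(2D)$. Let $\hat K$ be the maximum of $\mathrm{Opt}(S,a)^{\alpha+1/2}/a$ over the powers of two $a\in[\sqrt{\operatorname{tr}S}/D,\ 2D\sqrt{\operatorname{tr}S}]$. Lemma 1 and (2) give $\hat K\le C\log^{5/2}(2D)K(S)$.

Conversely, let $\Gamma$ attain $K(S)$. By (2), $\operatorname{tr}\Gamma\ge\operatorname{tr}S/D^2$, so the grid contains some $a$ between $\ell(\Gamma^{1/2})$ and $2\ell(\Gamma^{1/2})$. Averaging the constraint in (4) over $x\sim\mathcal N(0,\Gamma)$ gives $\operatorname{tr}\Gamma\le\mathrm{Opt}(S,a)$. Hence $K(S)\le2\hat K$.

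**Unknown drift constant.** The proof of Theorem 1 supplies a confidence radius computable from $r_1$ and the costs in (4). Run the tracker for the $O(\log T)$ dyadic values of $L$ that meet its hypotheses, dividing $\eta$ among them. Following Lepski's idea [10], intersect the confidence balls in decreasing order of $L$, and return a point of the last nonempty intersection. If the first dyadic value above the true $L$ is among those run, the error is at most twice its radius with probability $1-\eta$.

**Related work on drift.** The visitation model and the supermartingale treatment of adaptive visits come from [11]. Mazzetto and Upfal [12] obtain tight rates for directly observed drifting distributions, in losses for which one window is optimal. Denoising the increments between time scales is borrowed from wavelet shrinkage, where the failure of linear methods is also classical [5].

**Related work on efficient estimation.** Step 4 descends from the Dantzig selector [4] and from the polyhedral estimates of Juditsky and Nemirovski [8, 9]. For polytopal norms, (4) is a simplified form of the design in [9]. Those authors prove near-optimality for ellitopes and for diagonal problems, and [9] records the lack of such a result for general matrices. Neykov gives efficient near-minimax estimators for certain type-2 bodies [13] and for symmetric norms [14], and gives evidence in [13] that some restriction is necessary. Our contribution is Lemma 1 and its consequence: for tracking with $\alpha\ge1/2$, no restriction on the norm or the channel is needed.

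The trace duality step in Lemma 1 is due to Figiel and Tomczak-Jaegermann [6]. The hidden-direction construction in Theorem 3(b) is the standard obstruction to approximating the diameter of a convex body [3]. Analogous critical exponents occur for regular ellipsoids [15] and for minimum contrast estimators [2].

## 8 Significance for Opponent and Student Modeling

### 8.1 A Worked Illustration

Consider a student who answers according to one of $k$ solution methods with probability $\rho$ and guesses otherwise. This is the channel $B_\rho$. Take Lipschitz drift in $\ell_1$.

Here $\Sigma_p=\rho^{-2}(\operatorname{diag}q-qq^\top)$ with $q=Bp^\circ$. By (3) and Hölder's inequality,

$$K_p\le C\|\operatorname{diag}\Sigma_p\|_2\le C\rho^{-2}(\rho+k^{-1/2}).$$

At uniform $p$, (2) gives $K_p\ge c\rho^{-2}k^{-1/2}$. At $p=(e_1+e_2)/2$, take $x=e_1-e_2$ and $\Gamma=xx^\top/\langle x,J_px\rangle$. Since $\langle x,J_px\rangle\le8\rho$, this gives $K_p\ge c/\rho$. Therefore

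$$K^\star\asymp\frac1\rho+\frac1{\rho^2\sqrt k}.$$

**Proposition 1 (Linear filters).** *In this example let $\delta=1$ and $(\gamma/\rho^2)^{1/3}\le1/(2k^{3/2})$. Every estimator affine in $(e_{O_s})_{s\le t}$ has worst-case root mean squared error at least $c(\gamma/\rho^2)^{1/3}$.*

*Proof.* Use the construction of Theorem 2 with $p=\bar p$, $\Gamma=\Sigma_{\bar p}=\Pi/(k\rho^2)$ and $r=(\gamma\operatorname{tr}\Gamma)^{1/3}$. The derivation of (8) needs only $\Gamma\preceq\Sigma_p$, $n\ge1$ and $r\le1/(2kD)$. So the mean squared error, averaged over $x_\omega$, is at least $cr^2$.

For an affine estimator, the mean squared error is a quadratic polynomial in the ramp direction. We may therefore replace $x_\omega$ by any random vector with the same mean and covariance. One such vector is $r(e_a-e_b)/(30\sqrt2)$, for a uniformly random ordered pair $a\ne b$. Its $\ell_1$ norm is below $r=\gamma n$, so all the resulting paths are admissible. $\square$

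Each entry below is a candidate for $K$ in the rate $(KL/(\delta T))^{1/3}$.

| Quantity | General $\rho$ | $\rho=1/k$ |
|---|---|---|
| Upper bound of [11], $(\kappa^\circ)^2m$ | $k/\rho^2$ | $k^3$ |
| Lower bound for linear filters | $1/\rho^2$ | $k^2$ |
| **Minimax, up to logarithms** | $1/\rho+1/(\rho^2\sqrt k)$ | $k^{3/2}$ |
| Largest variance, proposed in [11] | $1/\rho+1/(\rho^2k)$ | $k$ |

For $\rho\le k^{-1/2}$, no choice of window length, forgetting factor or Kalman gain removes the factor $k^{1/6}$ lost by linear filters. The tracker of Theorem 1 removes it up to logarithms. At $\rho=1/k$, the least informative direction understates the minimax error by the same factor.

### 8.2 A Cautionary Note on Scope

The characterization (9) concerns Euclidean error at a given round, beyond the horizon described in Remark 1. We do not determine the optimal logarithmic factor or the sharp price of simultaneous confidence. We compute $K_p$ efficiently for each $p$, but do not claim an efficient maximization over $p$. Finally, Theorem 3 shows that the threshold is sharp over the class of all norms. Whether (9) persists below $\alpha=1/2$ for the particular norm $\ell_1$ remains open.

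## AI-Assistance Disclosure

This paper was written by Claude (Anthropic). Its proofs have not been independently refereed.
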